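\documentclass[12pt, reqno, a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\vep}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{All limit laws of block spin Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the limit laws of the magnetizations in block spin Ising models with any number of blocks and arbitrary couplings and external fields. Every such model has finitely many ground states. In each of them, a linear combination of the block magnetizations either has no non-degenerate limit under any centering and scaling, or it converges on a scale $N^{-\theta}$ with $\theta$ rational. The limit is then $\Gamma^\theta W$, plus a Gaussian if $\theta=\frac12$, where $\Gamma$ is a Gamma variable and $W$ is an independent semialgebraic random variable. Conversely, every law of this kind occurs, and so does the absence of a limit, already for blocks of equal size, positive definite couplings and no field. For a given number of blocks only finitely many exponents $\theta$ are possible.
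\end{abstract}

\maketitle

\section{Introduction}

In \cite{LS} L\"owe and Schubert showed how many observations suffice to recover the two blocks of a critical block spin Ising model, a case left open by Berthet, Rigollet and Srivastava \cite{BRS}. The core of their paper is a limit theorem for the block magnetizations. It produces two laws, and their sample size depends on which of the two governs the difference of the magnetizations. Here we determine which laws can take their place when the block structure is arbitrary.

Fix $k\ge1$, proportions $\gamma_1,\dots,\gamma_k>0$ with sum one, a real symmetric $k\times k$ matrix $A$ and a field $h\in\R^k$. Partition $\{1,\dots,N\}$ into blocks $S_a$ with $|S_a|=\gamma_aN+O(1)$. The Gibbs measure $\mu_N$ on $\{-1,+1\}^N$ is proportional to $e^{-H_N}$, where
$$
H_N(\sigma):=-\frac1{2N}\sum_{a,b}A_{ab}\sum_{i\in S_a,\,j\in S_b}\sigma_i\sigma_j-\sum_ah_a\sum_{i\in S_a}\sigma_i .
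$$
The block magnetizations $m=(m_1,\dots,m_k)$ and the total magnetization are
$$
m_a:=\frac1{|S_a|}\sum_{i\in S_a}\sigma_i\qquad\text{and}\qquad\overline m:=\frac1N\sum_{i=1}^N\sigma_i .
$$
With $I(s):=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s)$, the free energy is
$$
F(x):=\sum_a\gamma_a\big(I(x_a)-h_ax_a\big)-\frac12\sum_{a,b}A_{ab}\gamma_a\gamma_bx_ax_b,\qquad x\in[-1,1]^k .
$$
Its global minimizers are called ground states. Since $I'(\pm1)=\pm\infty$, they are interior points and solve the mean-field equations
\begin{equation}\label{mf}
x_a=\tanh\Big(\sum_bA_{ab}\gamma_bx_b+h_a\Big),\qquad a=1,\dots,k .
\end{equation}
In this notation the limit theorem mentioned above reads as follows.

\begin{theorem}(cf.~\cite[Theorem 3.1]{LS})\label{old}
Consider two blocks of equal size with $h=0$, $A_{11}=A_{22}=\beta$ and $A_{12}=\alpha$, where $0<|\alpha|<\beta$ and $|\alpha|+\beta=2$. Let $s$ be the sign of $\alpha$. Then $\sqrt N(m_1-sm_2)/2$ has a Gaussian limit with variance $1/|\alpha|$, and $N^{1/4}(m_1+sm_2)/2$ has a limit with density proportional to $\exp(-x^4/12)$.
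\end{theorem}

For one block with a general single-spin distribution the limit laws were classified by Ellis, Newman and Rosen \cite{EN,ENR}. Their densities are proportional to $\exp(-cx^{2q})$. For several blocks only special cases have been treated. Fedele and Contucci \cite{FC} consider minima with a homogeneous leading term. Kn\"opfel, L\"owe, Schubert and Sinulis \cite{KLSS} cover positive definite $A$ at high temperature, and at the critical temperature if the blocks have equal size and the top eigenvalue is simple. Kirsch and Toth \cite{KT} obtain further cases and point out that no limit theorem is available for general couplings at low temperature. In the work of Ballesteros, Mena, P\'erez and Toth \cite{BMPT} on the recovery of many blocks, even the finiteness of the set of ground states is derived from a non-degeneracy assumption.

Our first result removes this assumption.

\begin{theorem}\label{finite}
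For all $k,\gamma,A,h$ the equations \eqref{mf} have finitely many solutions. If $|S_a|=\gamma_aN$ for all $a$, the law of $m$ converges weakly to a probability measure on the finite set of ground states.
\end{theorem}

We may therefore study one ground state $m^*$ at a time. Let $\mu_N^*$ be $\mu_N$ conditioned on $m\in\mathcal U$, where $\mathcal U$ is a closed neighborhood of $m^*$ containing no other ground state. To describe the limits, recall that a set is semialgebraic if it is a finite Boolean combination of sets $\{g>0\}$, with real polynomials $g$. A map is semialgebraic if its graph is.

\begin{definition}\label{adm}
A random vector $W$ is semialgebraic if it is distributed as $\varphi(U)$, where $U$ is uniform on a bounded semialgebraic set of positive volume and $\varphi$ is a semialgebraic map. An admissible law with exponents $\theta_1,\dots,\theta_n\in\Q\cap(0,\frac12]$ is the law of
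$$
\big(\Gamma^{\theta_1}W_1+Z_1,\dots,\Gamma^{\theta_n}W_n+Z_n\big),
$$
where $\Gamma$, $W$ and $Z$ are independent and
\begin{itemize}
\item $\Gamma$ has density proportional to $t^{\lambda-1}e^{-t}$ on $(0,\infty)$, with $\lambda>0$ rational;
\item $W$ is semialgebraic and $Z$ is a centered Gaussian vector;
\item $Z_i=0$ and $\Pb(W_i\ne0)>0$ if $\theta_i<\frac12$, while the $Z_i$ with $\theta_i=\frac12$ have an invertible covariance matrix.
\end{itemize}
\end{definition}

The next two theorems are our main result.

\begin{theorem}\label{limit}
Let $m^*$ be a ground state of any block spin Ising model. For a linear form $\ell\neq0$ on $\R^k$ consider $X_N(\ell):=\ell(m-m^*)$ under $\mu_N^*$.
\begin{enumerate}
\item[(a)] The ratio $-\log|X_N(\ell)|/\log N$ converges in distribution to a random variable $\Theta_\ell$. Its distribution function is piecewise polynomial, with break points in a finite set $T_k\subset\Q\cap(0,\frac12]$ that depends only on $k$.
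\end{enumerate}
Let $\theta_\ell\in T_k$ be the smallest point in the support of $\Theta_\ell$, and call $\ell$ regular if $\Pb(\Theta_\ell=\theta_\ell)>0$.
\begin{enumerate}
\item[(b)] If $\ell$ is not regular, then for no choice of $a_N>0$ and $b_N\in\R$ does $(X_N(\ell)-b_N)/a_N$ have a non-degenerate limit law, not even along a subsequence.
\item[(c)] If $\ell_1,\dots,\ell_n$ are regular and linearly independent, and $\theta_i:=\theta_{\ell_i}$, then $(N^{\theta_i}X_N(\ell_i))_{i\le n}$ converges in distribution to an admissible law with exponents $\theta_1,\dots,\theta_n$.
\end{enumerate}
\end{theorem}

Call a model \emph{standard} if $h=0$, $|S_a|=N/k$ for all $a$, $A$ is positive definite, and there are exactly two ground states $\pm m^*$.

\begin{theorem}\label{converse}
\begin{enumerate}
\item[(a)] Every admissible law is the limit in Theorem \ref{limit}(c), with the given exponents, for some standard model and some $\ell_1,\dots,\ell_n$.
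\item[(b)] For every admissible law on $\R$ with exponent $\theta<\frac12$ there are a standard model and $c>0$ such that $cN^\theta\overline m$ converges to this law under $\mu_N^*$.
\item[(c)] There is a standard model in which $-\log|\overline m|/\log N$ converges to the uniform distribution on $[\frac16,\frac13]$, both under $\mu_N$ and under $\mu_N^*$. Its total magnetization has no non-degenerate limit law under any centering and scaling.
\end{enumerate}
\end{theorem}

\begin{rem}
By the convergence of types theorem, the non-degenerate limit laws of the variables $X_N(\ell)$ are thus exactly the non-constant affine images of the admissible laws on $\R$. The scale never carries a logarithmic correction. The quartic law of Theorem \ref{old} has $\theta=\lambda=\frac14$ and $W=\pm12^{1/4}$. Other admissible laws are one-sided ($W=1$), have an atom ($W\in\{0,1\}$), or have no mean ($W=1/U$ with $U$ uniform on $(0,1)$). Finitely valued vectors are semialgebraic, and $\Gamma/\lambda\to1$ as $\lambda\to\infty$. Hence the limit laws are weakly dense among all probability measures on $\R^n$.
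\end{rem}

\begin{rem}
In \cite{LS} the variance of $m_1-m_2$, which controls the recovery of the blocks, is read off from the limit law. For general block structures this cannot be done. There may be no limit law, and for $W=1/U$ Fatou's lemma shows that the variance is of larger order than $N^{-2\theta}$. We also note that our proofs give neither the set $T_k$ nor the number of blocks in Theorem \ref{converse} explicitly.
\end{rem}

Section 2 studies the mean-field equations by means of Ax's theorem on functional transcendence. Section 3 contains a limit theorem for polynomial potentials, from which Theorems \ref{finite} and \ref{limit} are deduced in Section 4. In Section 5 we construct models with a prescribed potential, and Section 6 proves Theorem \ref{converse}. Throughout, $c$ and $C$ are positive constants independent of $N$, and $o_P$, $O_P$ denote orders in probability.

\section{The ground states}

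The equations \eqref{mf} express the local fields as rational functions of their own exponentials. The following theorem shows that this is impossible along a curve.

\begin{theorem}(cf.~\cite[Theorem 3]{Ax})\label{ax}
Let $u_1,\dots,u_q$, $q\ge1$, be holomorphic germs at $0\in\C$ that vanish at $0$ and are linearly independent over $\Q$. Then $\C(u_1,\dots,u_q,e^{u_1},\dots,e^{u_q})$ has transcendence degree at least $q+1$ over $\C$.
\end{theorem}

For $x\in(-1,1)^k$ and a real $k\times k$ matrix $M$ put
$$
g_a(y):=\artanh(x_a+y_a)-\artanh(x_a)-(My)_a,\qquad a=1,\dots,k.
$$

\begin{proposition}\label{loj}
There is an integer $\nu\ge1$, depending only on $k$, such that for every $(x,M)$ there is $c>0$ with $|g(y)|\ge c|y|^\nu$ for all small $y$.
\end{proposition}

\begin{proof}
We first show that $0$ is an isolated zero of $g$ in $\C^k$. Otherwise the analytic set $\{g=0\}$ contains a non-constant holomorphic curve $y(t)$ with $y(0)=0$. The germs $\eta_a:=2(My(t))_a$ satisfy
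$$
e^{\eta_a}=\frac{1-x_a}{1+x_a}\cdot\frac{1+x_a+y_a}{1-x_a-y_a}.
$$
So $y_a$ is a rational function of $e^{\eta_a}$, and not all $\eta_a$ vanish. Let $u_1,\dots,u_q$ be a basis of the free abelian group generated by the $\eta_a$. The field $\C(e^{u_1},\dots,e^{u_q})$ contains all $e^{\eta_a}$, hence all $y_a$, hence all $\eta_a$, hence all $u_j$. Its transcendence degree is at most $q$, which contradicts Theorem \ref{ax}.

Now let $\mathcal O$ be the ring of holomorphic germs at $0\in\C^k$, let $\mathfrak m$ be its maximal ideal, and put $\mathcal I:=(g_1,\dots,g_k)$. By the analytic Nullstellensatz $\mathcal I$ contains a power of $\mathfrak m$. Hence the non-decreasing sequence $d_j:=\dim\mathcal O/(\mathcal I+\mathfrak m^j)$, which starts at $d_0=0$, is bounded. If $d_j<j$, then $d_i=d_{i+1}$ for some $i<j$. Nakayama's lemma then gives $\mathfrak m^i\subset\mathcal I$, so that $d_{j+1}=d_j$. Therefore the sets
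$$
V_j:=\{(x,M):d_j\ge j\}
$$
decrease and have empty intersection.

The space $(\mathcal I+\mathfrak m^j)/\mathfrak m^j$ is spanned by the truncated products of the $g_a$ with monomials. The Taylor coefficients of $g_a$ are rational in $(x,M)$, with powers of $1-x_a^2$ as denominators. So $d_j\ge j$ is an upper bound on the rank of a matrix with such entries, and $V_j$ is defined in $(-1,1)^k\times\R^{k\times k}$ by polynomial equations. By Hilbert's basis theorem the chain $(V_j)$ becomes stationary. Thus $V_\nu=\emptyset$ for some $\nu$. Then $y_a^\nu\in\mathcal I$ for all $a$ and all $(x,M)$, which is the assertion.
\end{proof}

If $x$ solves \eqref{mf} and $M=(A_{ab}\gamma_b)$, then $\partial_aF(x+y)=\gamma_ag_a(y)$. So the solutions of \eqref{mf} are isolated. They form a compact set, and the first assertion of Theorem \ref{finite} follows.

We will also use that a smooth function $f\ge0$ with $f(0)=0$ satisfies, for small $y$,
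\begin{equation}\label{grad}
|\nabla f(y)|^2\le2D(y)f(y),\qquad D(y):=\sup_{|y'|\le2|y|}\|\nabla^2f(y')\| .
\end{equation}
Indeed, $|\nabla f(y)|\le D|y|$, and for $D>0$ Taylor's formula gives $0\le f(y-\nabla f(y)/D)\le f(y)-|\nabla f(y)|^2/(2D)$. In particular $\sqrt f$ is Lipschitz near $0$. Combining \eqref{grad} with Proposition \ref{loj}, we find that every ground state satisfies
\begin{equation}\label{growth}
F(m^*+y)-F(m^*)\ge c|y|^{2\nu}\qquad\text{for small }y .
\end{equation}

\section{A limit theorem for polynomial potentials}

A \emph{potential} is a polynomial $P$ on $\R^d$ with $P(0)=0$ that is positive on $B\setminus\{0\}$ for some closed ball $B$ around $0$. By the {\L}ojasiewicz inequality there is an integer $K\ge2$ with
\begin{equation}\label{K}
c|y|^K\le P(y)\le C|y|^2\qquad\text{on }B .
\end{equation}
For real $N>1$ let $Y_N$ have density proportional to $e^{-NP}$ on $B$. Shrinking $B$ changes its law by an exponentially small amount. Put $B_N:=\{y\in B:NP(y)\le(\log N)^2\}$.

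\begin{lemma}\label{compare}
Suppose that $0\le w_N\le Ce^{-NP/4}$ on $B$ and that $w_Ne^{NP}\to1$ uniformly on $B_N$. Then $\int_Bw_N\sim\int_Be^{-NP}$, and the law with density proportional to $w_N$ has total variation distance $o(1)$ from that of $Y_N$. Moreover $|y|\le N^{-1/(2K)}$ on $B_N$ for large $N$, and $|Y_N|^{K+1}=o_P(N^{-1/2})$.
\end{lemma}

\begin{proof}
By \eqref{K} we have $\int_Be^{-NP}\ge cN^{-d/2}$. Off $B_N$ both $w_N$ and $e^{-NP}$ are $O(e^{-(\log N)^2/4})$, so $B\setminus B_N$ is negligible. The remaining claims follow from the lower bound in \eqref{K}.
\end{proof}

We use resolution of singularities in the following form.

\begin{theorem}(cf.~\cite{Hi}, \cite[Chapter 3]{Ko})\label{hironaka}
Let $P,Q_1,\dots,Q_n$ be non-zero polynomials on $\R^d$. There are a smooth real algebraic variety $\mathcal X$ and a proper regular map $\varpi:\mathcal X\to\R^d$, which is an isomorphism over $\{PQ_1\cdots Q_n\ne0\}$, with the following property. Every point of $\mathcal X$ is the origin of analytic semialgebraic coordinates in which $P\circ\varpi$, the $Q_i\circ\varpi$ and the Jacobian determinant of $\varpi$ are monomials times nowhere vanishing analytic semialgebraic functions.
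\end{theorem}

The resolution can be chosen so that the exponents of these monomials are bounded in terms of $d$, $n$ and the degrees. We recall the standard argument. Let $\mathcal S$ be a smooth irreducible variety over $\R$ that parametrizes tuples $(P,Q_1,\dots,Q_n)$, and resolve $PQ_1\cdots Q_n$ on $\mathcal S\times\mathbb A^d$. By generic smoothness, the total space and all intersections of components of the normal crossing divisor are smooth over a dense Zariski open subset of $\mathcal S$. Over that subset every fiber is a resolution with the same multiplicities. The complement has smaller dimension, so by induction finitely many such families cover all tuples of bounded degree.

Applying resolution to Laplace integrals is classical \cite{AGV}. The local computation below, including the Gamma variable, is essentially that of Watanabe \cite{Wa}. The uniform distribution on a simplex appears in the same way in the work of Boucksom and Jonsson \cite{BJ} on degenerating volume forms. We need a version that keeps track of the law of $W$.

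\begin{proposition}\label{poly}
Let $P$ be a potential on $\R^d$ and let $Q_1,\dots,Q_n$ be non-zero polynomials.
\begin{enumerate}
\item[(a)] $\int_Be^{-NP}\sim cN^{-\lambda}(\log N)^{r-1}$ with $\lambda>0$ rational and $r\ge1$ an integer.
\item[(b)] $-\log|Q_i(Y_N)|/\log N$ converges in distribution to a bounded variable $\Theta(Q_i)$ with a piecewise polynomial distribution function. The break points lie in a finite subset of $\Q$ that depends only on $d$ and the degrees of $P$ and $Q_i$.
\item[(c)] If $\theta_i\in\Q$ and $\theta_i\le\Theta(Q_i)$ almost surely, then $(N^{\theta_i}Q_i(Y_N))_i$ converges in distribution to $(\Gamma^{\theta_i}W_i)_i$. Here $\Gamma$ is Gamma distributed with parameter $\lambda$, the vector $W$ is semialgebraic and independent of $\Gamma$, and $\Pb(W_i\ne0)=\Pb(\Theta(Q_i)=\theta_i)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Cover the compact set $\varpi^{-1}(0)$ by finitely many cubes $(-1,1)^d$, centered on this set, in coordinates $u$ as in Theorem \ref{hironaka}. We may assume that the coordinates extend beyond the closed cubes and that $\varpi$ maps the cubes into $B$. To each cube attach the function $\prod_j(1-|u_j|)$, extended by zero. Divide each of these by the maximum of their sum and a small positive constant. This yields continuous semialgebraic functions whose sum is at most one, and equals one near $\varpi^{-1}(0)$.

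Split the cubes into orthants. Since $\varpi$ is proper, $e^{-NP}dy$ is, up to an exponentially small mass, the sum of the images of finitely many measures
\begin{equation}\label{chart}
\psi(u)\exp\big(-Np(u)u^a\big)\prod_ju_j^{c_j-1}\,du,\qquad u\in(0,1)^d .
\end{equation}
Here $a\ne0$ is a multi-index and the $c_j\ge1$ are integers. The functions $\psi$ and $p$ are continuous and semialgebraic on $[0,1]^d$, with $p>0$ everywhere and $\psi>0$ on $[0,1)^d$.

Fix one such piece. Let $\lambda:=\min_jc_j/a_j$, let $E$ be the set of minimizing indices, and let $r:=|E|$. Write $v=(u_j)_{j\notin E}$, and let a prime denote the restriction of a multi-index to $j\notin E$. We substitute
$$
u_j=e^{-S\xi_j/a_j}\quad(j\in E),\qquad S=\log\big(Nv^{a'}/t\big),
$$
where $t=Nu^a>0$ and $\xi$ lies in the simplex $\{\xi_j>0,\ \sum_{E}\xi_j=1\}$. Up to a constant factor, \eqref{chart} becomes
$$
N^{-\lambda}S^{r-1}1_{\{S>0\}}\,\psi(u)\,t^{\lambda-1}e^{-tp(u)}\prod_{j\notin E}v_j^{c_j-\lambda a_j-1}\,dt\,d\xi\,dv .
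$$
For fixed $(t,\xi,v)$ we have $S/\log N\to1$ and $u\to(0,v)$. Moreover $S\le\log N+|\log t|$, and $c_j>\lambda a_j$ for $j\notin E$. After division by $N^{-\lambda}(\log N)^{r-1}$ the density therefore converges in $L^1$, by dominated convergence, and the limit has positive mass. Under the normalized limit, $\Gamma:=tp(0,v)$, $\xi$ and $v$ are independent. The first is Gamma distributed with parameter $\lambda$, the second is uniform, and $v$ has density proportional to
\begin{equation}\label{vdens}
\psi(0,v)\,p(0,v)^{-\lambda}\prod_{j\notin E}v_j^{c_j-\lambda a_j-1}.
\end{equation}
This proves (a). Only the pieces with the smallest $\lambda$, and among these the largest $r$, contribute in the limit. Their relative weights converge to positive numbers.

On such a piece write
$$
Q_i\circ\varpi=q(u)u^b=q(u)v^{b'}e^{-S\vartheta(\xi)},\qquad\vartheta(\xi):=\sum_{j\in E}\xi_j\frac{b_j}{a_j},
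$$
where $q$ has no zeros. Then $-\log|Q_i|/\log N\to\vartheta(\xi)$ pointwise. The distribution function of a linear function on a simplex is piecewise polynomial, with break points at its values on the vertices. This gives (b); for the statement on the break points use a resolution of the pair $(P,Q_i)$ with bounded exponents.

Under the assumption of (c) there are two cases on each contributing piece. Either $\vartheta(\xi)>\theta_i$ almost surely, and then $N^{\theta_i}Q_i\to0$ and we put $W_i:=0$. Or $\vartheta\equiv\theta_i$, and then
$$
N^{\theta_i}Q_i\to\Gamma^{\theta_i}W_i,\qquad W_i:=q(0,v)\,p(0,v)^{-\theta_i}\,v^{b'-\theta_ia'}\ne0 .
$$
So $W$ is a semialgebraic function of $v$. In the variables $v_j^{c_j-\lambda a_j}$ the density \eqref{vdens} becomes bounded and semialgebraic. It is thus a marginal of the uniform distribution on the region below its graph, and $W$ is semialgebraic on each piece. Finally, finite mixtures of semialgebraic vectors are semialgebraic: multiply the underlying sets by boxes to adjust their dimensions and volumes, and take a disjoint union of translates. Since $\lambda$ is the same on all contributing pieces, $\Gamma$ is independent of the mixture.
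\end{proof}

\section{Proof of Theorems \ref{finite} and \ref{limit}}

By Stirling's formula, for attainable $x$ in a compact subset of $(-1,1)^k$,
\begin{equation}\label{stirling}
\mu_N(m=x)=C_N\psi_N(x)e^{-NF(x)}\big(1+O(1/N)\big).
\end{equation}
Here $\log\psi_N$ is bounded and Lipschitz, uniformly in $N$. If $|S_a|=\gamma_aN$, then $\psi_N(x)=\prod_a(1-x_a^2)^{-1/2}$. On the whole cube $\mu_N(m=x)$ equals $e^{-N(F(x)-\min F)}$ up to polynomial factors. So $m$ concentrates exponentially fast near the ground states, and the choice of $\mathcal U$ is immaterial.

Fix a ground state $m^*$ and let $H:=\nabla^2F(m^*)$. Identify $\ker H$ with $\R^d$. Let $Z$ be the Gaussian vector on the range of $H$ with density proportional to $\exp(-\frac12w\cdot Hw)$. Put $K:=2\nu$, as in \eqref{growth}.

\begin{lemma}\label{rep}
There are a potential $P$ on $\ker H$ with $\nabla^2P(0)=0$ and a polynomial map $R$ from $\ker H$ to the range of $H$, both of degree at most $K$, such that under $\mu_N^*$ and a suitable coupling
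$$
m-m^*=Y_N+R(Y_N)+N^{-1/2}Z+o_P(N^{-1/2}).
$$
Here $R(0)=0$, and $Y_N$ and $Z$ are independent. For $d=0$ the terms with $Y_N$ are absent.
\end{lemma}

\begin{proof}
Let $f(y):=F(m^*+y)-F(m^*)$. For small $z\in\ker H$, the implicit function theorem gives an analytic $\varphi(z)=O(|z|^2)$ in the range of $H$ such that $\nabla f(z+\varphi(z))\in\ker H$. Put $f_0(z):=f(z+\varphi(z))$. Then $f_0(z)=O(|z|^3)$, and $f_0(z)\ge c|z|^K$ by \eqref{growth}. Let $P$ and $R$ be the Taylor polynomials of degree $K$ of $f_0$ and $\varphi$. Then $f_0=P\cdot(1+O(|z|))$, so $P$ is a potential that satisfies \eqref{K}. The substitution $y=z+\varphi(z)+w$, with $w$ in the range of $H$, has Jacobian one and gives
$$
f(y)=\tilde P(z,w)\big(1+O(|z|+|w|)\big),\qquad\tilde P(z,w):=P(z)+\tfrac12w\cdot Hw .
$$

Add to $m-m^*$ an independent vector that is uniform on $\prod_a[-|S_a|^{-1},|S_a|^{-1}]$. By \eqref{stirling}, the density of the sum at a small $y$ is proportional to
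$$
w_N(y)=\frac{\psi_N(m^*+y')}{\psi_N(m^*)}\,e^{-Nf(y')}\big(1+O(1/N)\big),\qquad|y'-y|=O(1/N).
$$
Since $\sqrt f$ is Lipschitz, $\sqrt{Nf(y')}=\sqrt{Nf(y)}+O(N^{-1/2})$. So Lemma \ref{compare} applies to $w_N$ and the potential $\tilde P$. Hence $(z,w)$ can be coupled to agree with $(Y_N,N^{-1/2}Z)$ with probability tending to one. Finally $\varphi(Y_N)-R(Y_N)=O(|Y_N|^{K+1})=o_P(N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
Finiteness was shown in Section 2. Let $|S_a|=\gamma_aN$. By the preceding proof and Proposition \ref{poly}(a), the probability $\mu_N(m\in\mathcal U)$ is asymptotic to $cN^{-(k-d)/2-\lambda}(\log N)^{r-1}$ times a factor that is the same for all ground states. (For $d=0$ read $\lambda=0$ and $r=1$.) So the ratios of these probabilities converge in $[0,\infty]$. Their sum tends to one, hence each of them converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
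Put $Q_\ell(z):=\ell(z+R(z))$ and $q_N:=\sqrt NQ_\ell(Y_N)$. By Lemma \ref{rep},
\begin{equation}\label{X}
\sqrt NX_N(\ell)=q_N+\ell(Z)+o_P(1).
\end{equation}
We claim:
\begin{equation}\label{claim}
\text{if $\ell(Z)=0$ almost surely, then $|q_N|\to\infty$ in probability.}
\end{equation}
Indeed, in this case $\ell$ vanishes on the range of $H$, so $Q_\ell$ is a non-zero linear form on $\ker H$. Since $\nabla^2P(0)=0$, \eqref{grad} gives $|\nabla\sqrt P(z)|\le C|z|^{1/2}$. For fixed $v\in\ker H$, a shift by $v/\sqrt N$ therefore changes $\sqrt{NP}$ by $O(1)$ on $B$, and by $O(N^{-1/(4K)})$ on $B_N$. By Lemma \ref{compare}, the total variation distance between $Y_N$ and $Y_N+v/\sqrt N$ tends to zero. Thus the law of $q_N$ asymptotically gives the same mass to a bounded interval and to each of its translates. This mass must tend to zero, which is \eqref{claim}.

(a) If $\ell(Z)$ has positive variance, the variables $\log(|q+\ell(Z)|/(1+|q|))$, $q\in\R$, form a tight family. Using this and the independence of $q_N$ and $Z$, or else \eqref{claim}, we obtain from \eqref{X}
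$$
\log|X_N(\ell)|=\log\big(N^{-1/2}+|Q_\ell(Y_N)|\big)+O_P(1).
$$
So the limit exists and equals $\Theta_\ell=\min(\Theta(Q_\ell),\frac12)$, where $\Theta(0):=\infty$. Lemma \ref{compare} gives $\Theta_\ell\ge1/(2K)$. The dimension $d$ and the degrees of $P$ and $Q_\ell$ are bounded in terms of $k$, so Proposition \ref{poly}(b) provides $T_k$.

(b) Suppose that $(X_N(\ell)-b_N)/a_N$ has a non-degenerate limit along a subsequence. Let $c_N:=\max(a_N,|b_N|)$. Along a further subsequence $X_N(\ell)/c_N$ converges to a variable that is not almost surely zero, and $-\log c_N/\log N$ converges to some $\theta\in[-\infty,\infty]$. Tightness of $X_N(\ell)/c_N$ and (a) give $\Theta_\ell\ge\theta$ almost surely. For some $C$, the probability of $C^{-1}<|X_N(\ell)|/c_N<C$ stays bounded away from zero. Hence $\theta$ is finite and $\Pb(\Theta_\ell=\theta)>0$. So $\ell$ is regular.

(c) We have $\theta_i\le\Theta(Q_{\ell_i})$ almost surely. Apply Proposition \ref{poly}(c), with $W_i:=0$ if $Q_{\ell_i}=0$. By \eqref{X} the vector converges to $(\Gamma^{\theta_i}W_i+Z_i)_i$, where $Z_i=\ell_i(Z)$ if $\theta_i=\frac12$ and $Z_i=0$ otherwise. If $\theta_i<\frac12$, then $\Pb(W_i\ne0)=\Pb(\Theta_{\ell_i}=\theta_i)>0$. Finally, let $\ell$ be a non-trivial combination of the $\ell_i$ with $\theta_i=\frac12$. Then $\ell\ne0$ and $\sqrt NX_N(\ell)$ is tight. By \eqref{claim}, $\ell(Z)$ has positive variance. So the limit is admissible.
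\end{proof}

\section{Models with a prescribed potential}

For the converse we start from a rotation invariant system with a continuum of blocks. Its ground states form a sphere, as in the Gaussian Hopfield model of Bovier, van Enter and Niederhauser \cite{BEN}. We imprint a given potential on this sphere by a small perturbation, pass to finitely many blocks, and remove the errors by a fixed point argument. Degenerate critical points were produced earlier by tuning the single-spin distribution \cite{EN}, or the features in a low-rank interaction \cite{GM}.

\begin{proposition}\label{realize}
Let $P$ be a potential on $\R^d$. There are a standard model, a number $\vep>0$ and linearly independent linear forms $\ell_1,\dots,\ell_d$ vanishing at $m^*$ such that, under $\mu_N^*$ and a suitable coupling with $Y=Y_{\vep N}$,
$$
\ell_i(m)=(1+o_P(1))\,Y^{(i)}+o_P(N^{-1/2}),\qquad\overline m=\vep Y^{(1)}+O_P(N^{-1/2}).
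$$
Here $Y^{(i)}$ is the $i$-th coordinate of $Y$.
\end{proposition}

\begin{proof}
\emph{The couplings.} For $k\ge2$, $\beta>0$ and $v_1,\dots,v_k\in\R^{d+1}$ we take equal blocks, $h=0$, and the positive definite matrix $A_{ab}:=\beta\,v_a\cdot v_b+\delta_{ab}$. Put
$$
\Lambda m:=\frac\beta k\sum_am_av_a,\qquad L_k(t):=\max_{|s|\le1}\Big(ts+\frac{s^2}{2k}-I(s)\Big).
$$
The maximizer is unique and equals $L_k'(t)$. It solves $s=\tanh(t+s/k)$. Hence $L_k$ is smooth and even, and $L_k\to\log\cosh$ locally uniformly with all derivatives. Also $L_k(t)\le|t|+1$. Define
\begin{equation}\label{GM}
G(x):=\frac{|x|^2}{2\beta}-\frac1k\sum_aL_k(v_a\cdot x),\qquad M(x):=\frac1k\sum_aL_k'(v_a\cdot x).
\end{equation}
Expanding the square shows that $G(x)=\min_m\big(F(m)+|x-\Lambda m|^2/(2\beta)\big)$. So the ground states correspond bijectively to the global minimizers of $G$, via $x=\Lambda m$ and $m_a=L_k'(v_a\cdot x)$.

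\emph{The rotation invariant system.} Let $\tau$ be the uniform distribution on the unit sphere $\Sp\subset\R^{d+1}$. We write $y$ for the first $d$ coordinates of $\omega\in\Sp$, and $o:=(0,\dots,0,1)$. For $\rho>0$ put
$$
Tp(\omega):=\int\kappa(\rho\,w\cdot\omega)\,p(w)\,\tau(dw),\qquad\kappa(s):=s\tanh'(s)-s\tanh(s).
$$
By the Funk--Hecke formula, $T$ multiplies the spherical harmonics of degree $l$ by a non-zero constant times
$$
t_l(\rho)=\int_{-1}^1\kappa(\rho s)\,C_l(s)\,(1-s^2)^{d/2-1}ds,
$$
where $C_l$ is the orthogonal polynomial of degree $l$ for this weight. Clearly $t_0(\rho)<0$. All odd Taylor coefficients of $\tanh$ are non-zero, so $\kappa^{(l)}(0)\ne0$ for $l\ge1$. Hence the analytic function $t_l$ has a non-zero $l$-th derivative at $0$. We can thus fix $\rho>0$ with $t_l(\rho)\ne0$ for all $l$. Then $T$ is a bijection of the space of polynomials on $\Sp$.

Choose $\beta>0$ such that
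$$
\phi(r):=\frac{r^2}{2\beta}-\int\log\cosh(r\,w\cdot o)\,\tau(dw)
$$
satisfies $\phi'(\rho)=0$. The function $\phi'(r)/r$ has a positive derivative for $r>0$. So $\rho$ is the unique minimizer of $\phi$ on $[0,\infty)$, and $\phi''(\rho)>0$.

For a polynomial $p$ define $G_{\vep,p}$ and $M_{\vep,p}$ as in \eqref{GM}, but with $\log\cosh$ in place of $L_k$, and averaging over $v=(1+\vep p(w))w$ with $w\sim\tau$. Thus $G_{0,p}(x)=\phi(|x|)$ and $M_{0,p}=0$.

\emph{Profiles.} Let $K$ be as in \eqref{K}. All vectors $v$ used below have length at most $2$. So all functions $G$ are positive outside a fixed ball, while $\phi(\rho)<0$. Suppose that $(G,M)$ is close to $(\phi(|\cdot|),0)$ in $C^{K+3}$ on this ball. Then $r\mapsto G(r\omega)$ has a unique minimizer $r(\omega)$ on $[0,\infty)$, which is non-degenerate and close to $\rho$. We call
$$
\Pi(\omega):=\big[G(r(\omega)\omega)-\phi(\rho)\big]+M(r(\omega)\omega)
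$$
the profile of $(G,M)$. The bracket is its even part and the last term is its odd part. By the implicit function theorem, $\Pi\in C^{K+1}(\Sp)$ depends continuously on $(G,M)$.

Let $p$ range over a bounded subset of a finite-dimensional space of polynomials. The profile $\Pi_{\vep,p}$ of $(G_{\vep,p},M_{\vep,p})$ is smooth in $(\vep,p,\omega)$ and vanishes for $\vep=0$. The variation of $r(\omega)$ does not contribute to its $\vep$-derivative at $0$, because $\phi'(\rho)=0$ and $M_{0,p}=0$. This derivative is therefore $Tp$, and
\begin{equation}\label{first}
\|\vep^{-1}\Pi_{\vep,p}-Tp\|=O(\vep)
\end{equation}
uniformly in $p$. Here and below $\|\cdot\|$ is the norm of $C^{K+1}(\Sp)$.

\emph{The fixed point.} Choose a smooth even function $f_0$ on $\Sp$ that equals $P(y)$ near $o$ and is positive off $\pm o$. Then $f_0\ge c|y|^K$ on $\Sp$. Our target profile is $f:=f_0+y_1$. Let $J$ assign to a function its Taylor polynomials of degree $K$ at $o$ and $-o$. Norm the target space so that $J$ has norm at most one. Polynomials are dense in $C^{K+1}(\Sp)$, so $J$ has a linear right inverse $\iota$ with polynomial values.

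Let $\eta>0$ be small, and choose a polynomial $f_1$ with $\|f_1-f\|\le\eta/3$. For $|\zeta|\le\eta$ put $p_\zeta:=T^{-1}(f_1+\iota\zeta)$. Fix $\vep>0$ so small that, for all these $p_\zeta$, we have $\vep|p_\zeta|\le1$ and the left side of \eqref{first} is at most $\eta/3$. Take a sequence $(w_a)$ that is equidistributed on $\Sp$, and set
$$
v_a:=0\quad(a\le d),\qquad v_a:=(1+\vep p_\zeta(w_a))\,w_a\quad(d<a\le k).
$$
As $k\to\infty$, the pair \eqref{GM} tends to $(G_{\vep,p_\zeta},M_{\vep,p_\zeta})$ in $C^{K+3}$ on the ball. The convergence is uniform in $\zeta$, since the integrands and their $x$-derivatives are equicontinuous in $w$. So for some fixed large $k$ its profile, which we write as $\vep g_\zeta$, satisfies
$$
\|g_\zeta-f-\iota\zeta\|\le\eta\qquad\text{for all }|\zeta|\le\eta .
$$
The continuous map $\zeta\mapsto\zeta-J(g_\zeta-f)$ therefore sends the ball $\{|\zeta|\le\eta\}$ into itself. By Brouwer's theorem it has a fixed point, and we use this $\zeta$ from now on. Then $Jg_\zeta=Jf$ and $\|g_\zeta-f\|\le C\eta$. Taylor's formula yields $|g_\zeta-f|\le C\eta|y|^{K+1}$ on $\Sp$, with $C$ independent of $\eta$. If $\eta$ was chosen small enough, the even and odd parts of $g_\zeta$ satisfy
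\begin{equation}\label{match}
|g^{\rm ev}-f_0|\le\tfrac12|y|\,f_0,\qquad|g^{\rm odd}-y_1|\le|y|^{K+1}.
\end{equation}
In particular, the only global minimizers of $G$ are $\pm x^*$ with $x^*:=r(o)\,o$. So the model is standard, and we choose $m^*$ with $\Lambda m^*=x^*$.

\emph{The fluctuations.} The first $d$ blocks are Curie--Weiss models at inverse temperature $1/k<1$, independent of each other and of the rest. They obey the central limit theorem \cite{EN}. Hence there are $c_0>0$ and a standard Gaussian vector $\xi$ in $\R^{d+1}$, independent of the blocks $a>d$, such that
$$
c_0m_a=\sqrt{\beta/N}\,\xi_a+o_P(N^{-1/2})\qquad(a\le d).
$$
Put $X:=\Lambda m+\sqrt{\beta/N}\,\xi$; this is the Hubbard--Stratonovich transform. Given $X=x$, the blocks $a>d$ are independent Curie--Weiss models at inverse temperature $1/k$ in the fields $v_a\cdot x$. Apply Laplace's method to each of them, at the non-degenerate maximum that defines $L_k$. It shows that $X$ has density proportional to $(\psi(x)+o(1))e^{-NG(x)}$, locally uniformly, with $\psi$ continuous and positive. It also shows that $\overline m=M(X)+O_P(N^{-1/2})$.

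The events that $m$ is near $m^*$ and that $X$ is near $x^*$ both have probability tending to $\frac12$, and they differ by an event of probability $o(1)$. So we may condition on the second one. Write $X=r\omega$. Laplace's method in $r$ gives $r=r(\omega)+O_P(N^{-1/2})$. It also shows that $y$ has density proportional to $(\psi_1(y)+o(1))\exp(-\vep Ng^{\rm ev})$, with $\psi_1$ continuous and positive. By \eqref{match} and Lemma \ref{compare} we can couple $y$ to agree with $Y_{\vep N}$ with probability tending to one. Consequently
$$
\overline m=\vep g^{\rm odd}(\omega)+O_P(N^{-1/2})=\vep Y^{(1)}+O_P(N^{-1/2}).
$$
Finally, the forms $\ell_i(m):=((\Lambda m)_i+c_0m_i)/r(o)$, $i\le d$, are linearly independent and vanish at $m^*$. They satisfy $\ell_i(m)=ry_i/r(o)+o_P(N^{-1/2})$, and $r\to r(o)$ in probability.
\end{proof}

\section{Proof of Theorem \ref{converse}}

It remains to find a potential for each admissible law. The point is that a polynomial can imitate a hard wall. If $\Phi$ is the standard normal distribution function, then polar coordinates give
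\begin{equation}\label{wall}
\int_{\R^2}e^{-N(|s|^2-g)^2}ds=\pi^{3/2}N^{-1/2}\,\Phi\big(\sqrt{2N}\,g\big),\qquad g\in\R,
\end{equation}
and the last factor is close to the indicator of $g>0$.

\begin{lemma}\label{build}
For every admissible law with exponents $\theta_1,\dots,\theta_n$ there is a potential such that $(N^{\theta_i}Y_N^{(i)})_{i\le n}$ converges to this law.
\end{lemma}

\begin{proof}
Let $\Gamma,\lambda,W,Z$ be as in Definition \ref{adm}, with $W=\varphi(U)$ and $U$ uniform on $D\subset\R^{d_0}$. The set
$$
E:=\big\{(t,u,w):t>0,\ u/t\in D,\ |w-t\varphi(u/t)|<t^2\big\}
$$
is semialgebraic. So there are non-zero polynomials $f_1,\dots,f_r$ such that, off their zeros, membership in $E$ depends only on their signs. Let $\chi$ be the multi-affine polynomial that equals $1$ on the sign vectors occurring in $E$ and $-1$ on the rest of $\{\pm1\}^r$.

We first describe $E$ by a single system of inequalities. Introduce $e\in\R^r$, put $x:=(u,w,e)$, and let $E'$ be the set of all $(t,x)$ with
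$$
t^6-(e_j^2-t^2)^2>0,\quad e_jf_j>0\quad(j\le r),\qquad t^r\chi(e/t)>0,\qquad t-|x|^2>0 .
$$
Call the left sides $g_1,\dots,g_L$. They are non-zero polynomials that vanish at the origin. Let $\Delta$ be their largest degree.

The last inequality forces $t>0$. For small $t$ the first group confines $|e_j|$ to an interval around $t$ of length asymptotic to $t^2$. The second group makes the sign of $e_j$ that of $f_j$. The condition on $\chi$ then says that $(t,u,w)\in E$. For each fixed value of $u/t\in D$, the last inequality holds automatically once $t$ is small. By dominated convergence, the section $E'_t$ has the following properties as $t\downarrow0$:
\begin{equation}\label{section}
\operatorname{vol}(E'_t)\sim ct^{b},\qquad w/t\to W\text{ in distribution for $x$ uniform on }E'_t,
\end{equation}
where $b:=d_0+2n+2r$.

Choose an integer $q\ge3$ such that $2q\lambda$ and all $2q\theta_i$ are integers, and
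$$
p:=2q\lambda-b-1\ge1,\qquad\frac{b+1}{2q}<\frac1{3\Delta}.
$$
With further variables $z\in\R^p$ and $s_0,\dots,s_L\in\R^2$ put $g_0:=t^2-|z|^2$ and
$$
P_0:=t^{2q}+\sum_{j=0}^L\big(|s_j|^2-g_j\big)^2 .
$$
At a zero of $P_0$ we have $t=0$ and all $g_j\ge0$. This forces $x=0$ and $z=0$, and then all $s_j=0$. In the same way one sees that $\{P_0\le C\}$ lies in a ball whose radius is polynomial in $C$. So $P_0$ is a potential, and the mass of $e^{-NP_0}$ outside any neighborhood of $0$ is exponentially small. We may thus integrate $z$ and the $s_j$ over the whole space and keep $(t,x)$ in a small neighborhood of $0$.

By \eqref{wall}, the density of $(t,x)$ is proportional to
$$
V_N\big(N^{1/(2q)}t\big)\prod_{j=1}^L\Phi\big(\sqrt{2N}\,g_j(t,x)\big),
$$
where
$$
V_N(T):=e^{-T^{2q}}\int_{\R^p}\Phi\big(\sqrt2\,N^{1/2-1/q}(T^2-|z|^2)\big)\,dz .
$$
We have $V_N(T)\to c|T|^pe^{-T^{2q}}$ and $V_N(T)\le C(1+|T|)^pe^{-T^{2q}}$.

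The product of the $\Phi$'s differs from the indicator of $E'$ by at most $Le^{-N^{1/3}}$, unless $|g_j|\le N^{-1/3}$ for some $j$. This exceptional set has volume $O(N^{-1/(3\Delta)})$. Indeed, after a rotation $g_j$ is a constant multiple of a monic polynomial in the first variable, and this variable must lie within $O(N^{-1/(3\Delta)})$ of one of its roots. On the other hand, by \eqref{section} the function $V_N(N^{1/(2q)}t)1_{E'}$ has mass of order $N^{-(b+1)/(2q)}$. By the choice of $q$, we may replace the product by $1_{E'}$ at the cost of $o(1)$ in total variation.

Now \eqref{section} shows that $(N^{1/(2q)}t,\,w/t)$ converges to $(T,W)$, where $T$ is independent of $W$ and has density proportional to $T^{p+b}e^{-T^{2q}}$ on $(0,\infty)$. Since $p+b+1=2q\lambda$, the variable $T^{2q}$ is distributed as $\Gamma$. For the polynomials $Q_i:=t^{2q\theta_i-1}w_i$ it follows that $(N^{\theta_i}Q_i)_i$ converges to $(\Gamma^{\theta_i}W_i)_i$.

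Finally, choose a positive definite $n\times n$ matrix $\Sigma$ that agrees with the covariance of $Z$ on the indices with $\theta_i=\frac12$. With new variables $y\in\R^n$, listed first, let
$$
P:=\tfrac12(y-Q)\cdot\Sigma^{-1}(y-Q)+P_0 .
$$
This is a potential. Under $e^{-NP}$ the vector $\sqrt N(y-Q)$ is Gaussian with covariance $\Sigma$ and independent of $Q$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Apply Proposition \ref{realize} to the potential from Lemma \ref{build}. Then $((\vep N)^{\theta_i}\ell_i(m))_{i\le n}$ converges to the given law, whose marginals are non-degenerate. By the proof of Theorem \ref{limit}(b), the forms $\vep^{\theta_i}\ell_i$ are regular with exponents $\theta_i$. This is (a). If $n=1$ and $\theta<\frac12$, then $\vep^{\theta-1}N^\theta\overline m$ has the same limit, which is (b).

For (c) take $P=y_1^2y_2^2+y_1^6+y_2^6$. The unnormalized density $\int e^{-NP}dy_2$ of the first coordinate is at most
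$$
Ce^{-Ny_1^6}\min\big(N^{-1/2}|y_1|^{-1},\,N^{-1/6}\big).
$$
It is asymptotic to $\sqrt{\pi/N}\,|y_1|^{-1}$, uniformly for $N^{-1/3}\log N\le|y_1|\le N^{-1/6}/\log N$. This range has mass of order $N^{-1/2}\log N$, and its complement has mass $O(N^{-1/2}\log\log N)$. So $-\log|Y_N^{(1)}|/\log N$ converges to the uniform distribution on $[\frac16,\frac13]$. By Proposition \ref{realize} the same holds for $\overline m$ under $\mu_N^*$, and by the spin flip symmetry also under $\mu_N$. The limit has no atom, so the argument for Theorem \ref{limit}(b) excludes a non-degenerate limit law under either measure.
\end{proof}

\end{document}
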